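\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Infinite-dimensional Kolmogorov widths\\ above the critical order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev defined widths of the set $\{\|\Delta^pu\|_{L_2}\le1\}$ on the unit ball of $\R^n$ by approximating it with the solutions of an elliptic equation of order $2M$ and $N$ further functions. He computed them for $M\le p$. We treat all orders $M>p$. For variable coefficients the widths vanish. For constant coefficients we find their exact values for every $M$ and every $N<n(n+3)/2$, and their asymptotics, with the sharp constant, as $M+N\to\infty$ in any manner. The extremal operators are products of $\Delta^p$ with Helmholtz operators. Polyharmonic spaces are not extremal for $M>p$.
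\end{abstract}

\section{Introduction}

The theory of widths begins with Kolmogorov's paper \cite{Kol}, which determines the best approximation of the class $\{\|f^{(p)}\|_{L_2}\le1\}$ on an interval by subspaces of each finite dimension. On the unit ball $B\subset\R^n$, $n\ge2$, a counterpart of this class is
\[
K_p^*:=\Big\{u\in H^{2p}(B):\int_B|\Delta^pu|^2dx\le1\Big\},\qquad p\ge1 .
\]
It lies at infinite distance from every finite-dimensional space. Kounchev \cite{K1} therefore proposed to approximate it by sums $S(Q)+F_N$, where $S(Q)$ is the solution space of an elliptic operator $Q$ of order $2M$ and $F_N$ has dimension $N$. The order of $Q$ takes over the role of the dimension.

The main theorem of \cite{K1} solves this problem for $M\le p$, and its generalization in \cite{K2} has the same range. In Kolmogorov's theorem, however, the substantial part concerns the dimensions above $p$. The present paper supplies the corresponding part, $M>p$, in several variables.

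The answer depends on the operators admitted. With arbitrary smooth coefficients, as in \cite{K1} and \cite{K2}, the width is zero for every $M>p$ (Theorem \ref{Tvar}). With constant coefficients the widths $d_{M,N}$ agree with Kounchev's for $M\le p$, and they continue in the manner of Kolmogorov's. For instance,
\[
d_{M,0}=\frac1{\sqrt{\lambda_{0,M-p+1}}}\qquad\text{for all }M\ge p,
\]
where $\lambda_{0,j}$ is the $j$-th \emph{radial} Dirichlet eigenvalue of $\Delta^{2p}$. Up to a constant factor, the only extremal operator is
\[
\Delta^p(\Delta+s_1^2)\cdots(\Delta+s_{M-p}^2),
\]
where the $s_j$ are the first zeros of the Fourier transform of the eigenfunction. Theorem \ref{Texact} contains this result and gives exact values for all $N<n(n+3)/2$ and for some larger $N$. For the remaining $N$ we do not obtain exact values. Instead, Theorem \ref{Tasym} determines $d_{M,N}$ up to a factor $1+o(1)$, uniformly in both parameters.

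\section{Kounchev's result -- a reminder}

Functions are complex-valued, $\|\cdot\|$ is the norm of $L_2(B)$, and
\[
\dist(X,K_p^*):=\sup_{u\in K_p^*}\ \inf_{f\in X}\|u-f\| .
\]
For a differential operator $Q$ of order $m$ let $S(Q):=\{u\in H^m(B):Qu=0\}$, and put $\widetilde S_M:=S(\Delta^M)$. The symbol $F_N$ stands for a subspace of $L_2(B)$ of dimension at most $N$.

\begin{definition}
Consider $\inf_{Q,F_N}\dist(S(Q)+F_N,K_p^*)$. We denote it by $d^{\rm var}_{M,N}$ when $Q$ ranges over the uniformly strongly elliptic operators of order $2M$ with coefficients in $C^\infty(\overline B)$. We denote it by $d_{M,N}$ when $Q$ ranges over all nonzero operators of order at most $2M$ with constant complex coefficients.
\end{definition}

All our upper bounds use operators with principal part $\Delta^M$. So the results on $d_{M,N}$ remain true if $Q$ is required to be strongly elliptic of order $2M$.

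Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of
\begin{equation}\label{eig}
\Delta^{2p}v=\lambda v,\qquad v\in H_0^{2p}(B).
\end{equation}
The main theorem of \cite{K1}, combined with the description of the axes of $K_p^*$ given there, reads as follows. We shall not use it in the proofs.

\begin{proposition}[Kounchev]
For all $N\ge0$ one has $d^{\rm var}_{M,N}=\infty$ if $M<p$, and $d^{\rm var}_{p,N}=\lambda_{N+1}^{-1/2}$. The latter value is attained with $Q=\Delta^p$.
\end{proposition}

For growing order, \cite{K3} contains a Jackson type estimate for uniform approximation by polyharmonic functions. One might thus expect $\widetilde S_M$ to stay extremal for $M>p$. This is far from true.

\begin{theorem}\label{Tvar}
If $M>p$, then $d^{\rm var}_{M,N}=0$ for all $N\ge0$. More precisely, for each $\varepsilon>0$ there is a positive $\omega\in C^\infty(\overline B)$ such that $Q=\omega\Delta^{M-p}\omega^{-1}\Delta^p$, which has principal part $\Delta^M$, satisfies $\dist(S(Q),K_p^*)\le\varepsilon$.
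\end{theorem}

\begin{proof}
1. Let $\Gamma$ be the $p$-th power of the inverse of the Dirichlet Laplacian. It is a right inverse of $\Delta^p$, maps $L_2(B)$ into $H^{2p}(B)$, preserves $C^\infty(\overline B)$, and is compact and self-adjoint on $L_2(B)$. Take the cubes of a fine grid which lie in $B$, and shrink them slightly to disjoint closed cubes $C_1,\dots,C_m$. Let $\Pi$ be the orthogonal projection onto the span of their indicators $\chi_j$. These projections tend strongly to the identity as the mesh and the relative shrinking tend to zero. By compactness we may fix the cubes so that $\|\Gamma(1-\Pi)\|\le\varepsilon/2$.

2. The set $C=\bigcup C_j$ has connected complement. By Walsh's theorem (cf. \cite{Gar}), every function harmonic near such a compact set is a uniform limit on it of harmonic polynomials. Given $\eta>0$, choose harmonic polynomials $H_j$ with $\|H_j-\chi_j\|_{L_2(C)}<\eta$. Then choose a smooth $\omega$ with $0<\omega\le1$, equal to $1$ on $C$, and so close in $L_2$ to the indicator of $C$ that $\|\omega H_j-\chi_j\|<2\eta$ for all $j$.

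3. Let $u\in K_p^*$, $f=\Delta^pu$ and $\Pi f=\sum c_j\chi_j$, so that $|c_j|\le|C_j|^{-1/2}$. Put $g=\sum c_j\omega H_j$. Then $\Gamma g\in S(Q)$. The function $u-\Gamma f$ is annihilated by $\Delta^p$, so it is an $L_2$-limit of its dilates, which belong to $S(Q)$. Hence the distance from $u$ to $S(Q)$ is at most
\[
\|\Gamma(f-g)\|\le\varepsilon/2+2\eta\|\Gamma\|\sum_j|C_j|^{-1/2}.
\]
This is at most $\varepsilon$ for small $\eta$, independently of $u$.
\end{proof}

Weighted products like this $Q$ were introduced in \cite{K2}, Definition 14. In particular, the harmonic widths of $K_p^*$ defined there also vanish for $M>p$. From now on we consider constant coefficients, and we write $k:=M-p\ge0$.

\section{Duality and spaces of entire functions}

We use the unitary Fourier transform with kernel $e^{-ix\cdot\xi}$, and $D=-i\nabla$. We identify $H_0^m(B)$ with the functions in $H^m(\R^n)$ supported in $\overline B$. Let $\cP_j$ be the space of polynomials of degree at most $j$ in $n$ variables and $N_j:=\dim\cP_j$. Thus $N_j=\binom{n+j}{n}$ for $j\ge0$ and $N_j=0$ for $j<0$.

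\begin{lemma}\label{Ldual}
1. If the closure of a subspace $X\subset L_2(B)$ contains $\widetilde S_p$, then
\[
\dist(X,K_p^*)=\sup\big\{\|v\|/\|\Delta^pv\|:\ 0\ne v\in H_0^{2p}(B),\ \Delta^pv\perp X\big\}.
\]

2. Let $s_1,\dots,s_k>0$ and $Q=\Delta^p\prod_j(\Delta+s_j^2)$. Then item 1 applies to every $X\supset S(Q)$, and $\Delta^pv\perp X$ implies that $\hat v=0$ on the spheres $|\xi|=s_j$.

3. Suppose that for each nonzero $R\in\cP_{2k}$ the space $R(D)H_0^{2M}(B)$ has a subspace of dimension greater than $N$ on which $\|\Delta^pv\|\le\Lambda\|v\|$. Then $d_{M,N}\ge1/\Lambda$.
\end{lemma}

\begin{proof}
1. The space $\Delta^pH_0^{2p}(B)$ is closed. Its orthogonal complement consists of the $L_2$-solutions of $\Delta^pu=0$, among which those smooth on $\overline B$ are dense, by dilation. So every element of $X^\perp$ has the form $\Delta^pv$. The formula follows from $\langle u,\Delta^pv\rangle=\langle\Delta^pu,v\rangle$, since $\Delta^pK_p^*$ is the unit ball of $L_2(B)$.

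2. The space $S(Q)$ contains the smooth solutions of $\Delta^pu=0$ and the functions $e^{ix\cdot\xi}$ with $|\xi|=s_j$.

3. Suppose $\dist(S(Q)+F_N,K_p^*)<\infty$. By Lemma \ref{Ldiv} below, item 1 applies and the formal adjoint of $Q$ is $\Delta^pR(D)$ with $0\ne R\in\cP_{2k}$. Hence $\Delta^pv\perp S(Q)$ for all $v\in R(D)H_0^{2M}(B)$. The given subspace contains some $v\ne0$ for which also $\Delta^pv\perp F_N$.
\end{proof}

\begin{lemma}\label{Ldiv}
Let $Q=Q(D)$ have constant coefficients and $\dist(S(Q)+F_N,K_p^*)<\infty$. Then $\widetilde S_p\subset\overline{S(Q)}+F_N$, and $|\xi|^{2p}$ divides $Q(\xi)$.
\end{lemma}

\begin{proof}
The inclusion holds because $\widetilde S_p$ is a linear space inside $K_p^*$. It shows that $Q(D)\widetilde S_p$ is finite-dimensional. If $\zeta\in\mathbb C^n$, $\zeta\cdot\zeta=0$ and $|\alpha|<p$, then $x^\alpha e^{ix\cdot\zeta}\in\widetilde S_p$. Its image under $Q(D)$ is $e^{ix\cdot\zeta}$ times a polynomial with constant term $D^\alpha Q(\zeta)$. Nonzero functions of this form with different $\zeta$ are linearly independent. So $D^\alpha Q$ vanishes at all but finitely many points of the cone $\zeta\cdot\zeta=0$, and hence on the whole cone, as $n\ge2$.

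Suppose $Q=(\zeta\cdot\zeta)^jQ_1$ with $j<p$. Differentiating $j$ times transversally to the cone, we find that $Q_1$ vanishes on it. Since $\zeta\cdot\zeta$ is square-free, it divides $Q_1$. Induction on $j$ finishes the proof.
\end{proof}

We now pass to one variable. Put
\[
\|f\|_*^2:=\int_\R|f(t)|^2|t|^{n-1}dt,\qquad q_\lambda(f):=\|t^{2p}f\|_*^2-\lambda\|f\|_*^2 .
\]
Let $\cG_\ell$ be the space of entire functions of exponential type at most $1$ with $\|f\|_*<\infty$ which vanish at $0$ to order at least $\ell$. Let $\cH_\ell:=\{f\in\cG_\ell:\|t^{2p}f\|_*<\infty\}$. The subspaces $\cG_\ell^+$ and $\cH_\ell^+$ are defined by the parity condition $f(-t)=(-1)^\ell f(t)$. Functions of type at most $1$ satisfy $\sup_\R|f|^2\le\pi^{-1}\int_\R|f|^2$, whence
\begin{equation}\label{PW}
\int_\R|f|^2dt\le(1-2/\pi)^{-1}\int_{|t|>1}|f|^2dt .
\end{equation}
Thus $\cG_\ell$ is a Hilbert space, and convergence in it implies locally uniform convergence.

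Let $W$ be even, entire, of type at most $1$ and bounded on $\R$, and let $P$ be a polynomial. The Paley--Wiener theorem and the inequality $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ give
\begin{equation}\label{lift}
|\xi|^mP(\xi)W(|\xi|)\in L_2(\R^n)\ \Longrightarrow\ P(\xi)W(|\xi|)=\hat\phi(\xi),\quad\phi\in H_0^m(B).
\end{equation}

Fix a real orthonormal basis $\{Y\}$ of spherical harmonics. It has $h_\ell\sim2\ell^{n-2}/(n-2)!$ elements of degree $\ell$. For $v\in H_0^{2p}(B)$ put $v_\theta(t)=\hat v(t\theta)$ and $v_Y(t)=\int_{\partial B}\hat v(t\theta)Y(\theta)\,d\theta$. Then $v_\theta\in\cH_0$ for almost every $\theta\in\partial B$, $v_Y\in\cH_\ell^+$ if $\deg Y=\ell$, and
\begin{equation}\label{polar}
\|\Delta^pv\|^2-\lambda\|v\|^2=\frac12\int_{\partial B}q_\lambda(v_\theta)\,d\theta=\frac12\sum_Yq_\lambda(v_Y).
\end{equation}
Denote by $\lambda_{\ell,1}\le\lambda_{\ell,2}\le\dots$ the eigenvalues of (\ref{eig}) on the functions $v_0(|x|)Y(x/|x|)$, for a fixed $Y$ of degree $\ell$. By (\ref{lift}) and (\ref{polar}) they are the eigenvalues of the form $\|t^{2p}f\|_*^2$ relative to $\|f\|_*^2$ on $\cH_\ell^+$.

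The exact values of the widths rest on the next theorem, which is proved in the Appendix.

\begin{theorem}\label{Tzeros}
Let $\ell,k\ge0$ and $\lambda=\lambda_{\ell,k+1}$, and let $\Phi\in\cH_\ell^+$ be a real eigenfunction for $\lambda$. Then $\Phi$ has exactly $k$ zeros $s_1<\dots<s_k$ in $(0,\lambda^{1/(4p)})$. Put
\[
W(t):=\frac{\Phi(t)}{t^\ell\prod_{j=1}^k(t^2-s_j^2)},\qquad L:=\max(\ell-1,0).
\]

1. If $f\in\cH_\ell$ vanishes at $\pm s_1,\dots,\pm s_k$, then $q_\lambda(f)\ge0$.

2. If $P(t)$ is a polynomial of degree at most $\ell+2k$ divisible by $t^L$, then $q_\lambda(PW)\le0$. Equality holds only if $PW$ is a constant multiple of $\Phi$.
\end{theorem}

We also need some classical facts on Bessel functions, cf. \cite{Wat}. Let $\nu=n/2-1$ and $A_\ell(t):=t^{-\nu}J_{\nu+\ell}(t)$. This function is entire of type $1$, has parity $(-1)^\ell$, vanishes at $0$ to order $\ell$, and is $O(|t|^{-(n-1)/2})$ on $\R$. Its other zeros are simple and form the set $Z_\ell=\{\pm z_{\ell,j}\}$, where $\nu+\ell<z_{\ell,1}<z_{\ell,2}<\dots$. They interlace: $z_{\ell,j}<z_{\ell+1,j}<z_{\ell,j+1}$. The quadrature formula of Frappier--Olivier \cite{FO} and Grozev--Rahman \cite{GR}, applied to $t^{-2\ell}f(t)\overline{f(\bar t)}$, states that
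\begin{equation}\label{quad}
\|f\|_*^2=\sum_{s\in Z_\ell}w_{\ell,s}|f(s)|^2\quad\text{for }f\in\cG_\ell,\qquad w_{\ell,s}=\frac{2|s|^{n-2}}{J_{\nu+\ell}'(|s|)^2}.
\end{equation}

Let $E_\ell(i,b)$ be the space of functions $PA_\ell/\prod_{j\le i}(t^2-z_{\ell,j}^2)$, where $P$ is an even polynomial of degree at most $2(i-b-1)$. It has dimension $(i-b)_+$. Its elements satisfy $f,\,t^{2b}f\in\cG_\ell^+$, and by (\ref{quad})
\begin{equation}\label{bern}
\|t^jf\|_*\le z_{\ell,i}^{\,j}\|f\|_*\qquad\text{for }0\le j\le2b .
\end{equation}
Apply the min--max principle to the functions vanishing at $z_{\ell,1},\dots,z_{\ell,i-1}$, and to $E_\ell(i+p,p)$. This gives
\begin{equation}\label{bracket}
z_{\ell,i}^{4p}\le\lambda_{\ell,i}\le z_{\ell,i+p}^{4p}.
\end{equation}

\begin{remark}
The reduction of radial extremal problems to the spaces of de Branges \cite{dB} goes back to Holt and Vaaler \cite{HV}. Carneiro et al. \cite{Car} used it to find the sharp constants in higher order Poincar\'e inequalities on the ball, that is, the first eigenvalues $\lambda_{\ell,1}$. Multiplying an arbitrary polynomial by a radial function whose first zeros have been removed is an idea of Glazyrin, Karasev and Polyanskii \cite{GKP}, who applied it to the cosine and sine in their polynomial plank theorem. Our $W$ plays a similar part in $L_2$.
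\end{remark}

\section{A Jackson type theorem and the exact widths}

With the numbers $s_j$ of Theorem \ref{Tzeros}, which depend on $\ell$ and $k=M-p$, define
\[
Q_{M,\ell}:=\Delta^p\prod_{j=1}^{k}(\Delta+s_j^2),\qquad X_{M,\ell}:=S(Q_{M,\ell})+|x|^{2p}\cP_{\ell-1}.
\]

\begin{theorem}\label{TJackson}
For all $M\ge p$ and $\ell\ge0$ one has $\dist(X_{M,\ell},K_p^*)\le\lambda_{\ell,k+1}^{-1/2}$.
\end{theorem}

\begin{proof}
If $H$ is a homogeneous harmonic polynomial of degree $j$, then $\Delta(|x|^{2a}H)=2a(2a+2j+n-2)|x|^{2a-2}H$. Hence $\Delta^p$ maps $|x|^{2p}\cP_{\ell-1}$ onto $\cP_{\ell-1}$.

Let $v\in H_0^{2p}(B)$ and $\Delta^pv\perp X_{M,\ell}$. Then $v\perp\cP_{\ell-1}$, so $v_\theta\in\cH_\ell$ for almost every $\theta$. Also $v_\theta(\pm s_j)=0$, by item 2 of Lemma \ref{Ldual}. Theorem \ref{Tzeros} and (\ref{polar}) give $\|\Delta^pv\|^2\ge\lambda_{\ell,k+1}\|v\|^2$, and item 1 of Lemma \ref{Ldual} applies.
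\end{proof}

No other operator with constant coefficients does better, whether or not it is elliptic or invariant under rotations.

\begin{theorem}\label{Texact}
Let $M\ge p$.

1. If $\ell\ge0$ and $N_{\ell-1}\le N<N_\ell-N_{\ell-2}$, then
\[
d_{M,N}=\dist(X_{M,\ell},K_p^*)=\frac1{\sqrt{\lambda_{\ell,M-p+1}}}.
\]
In particular this holds with $\ell=0$ for $N=0$, with $\ell=1$ for $1\le N\le n$, and with $\ell=2$ for $n<N<n(n+3)/2$.

2. For $N=0$ the only extremal operators are the nonzero constant multiples of $Q_{M,0}$.
\end{theorem}

\begin{proof}
1. The upper bound is Theorem \ref{TJackson}. For the lower bound take $\lambda$, $W$ and $L$ from Theorem \ref{Tzeros}, and let $0\ne R\in\cP_{2k}$. Let $H$ range over the polynomials which contain only monomials of degrees $\ell$ and $\ell-1$. They form a space of dimension $N_\ell-N_{\ell-2}>N$. For large $|\xi|$,
\[
|\xi|^{2M}|H(\xi)W(|\xi|)|\le C|\xi|^{2p}|\Phi(|\xi|)| .
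\]
So by (\ref{lift}) we have $H(\xi)W(|\xi|)=\hat\phi(\xi)$ with $\phi\in H_0^{2M}(B)$. Put $v=R(D)\phi$. The map $H\mapsto v$ is injective, and
\[
v_\theta(t)=R(t\theta)H(t\theta)\,W(t).
\]
For every $\theta$ the factor in front of $W$ is a polynomial in $t$ of degree at most $\ell+2k$ divisible by $t^L$. Therefore $q_\lambda(v_\theta)\le0$, and (\ref{polar}) gives $\|\Delta^pv\|^2\le\lambda\|v\|^2$. Item 3 of Lemma \ref{Ldual} yields $d_{M,N}\ge\lambda^{-1/2}$.

2. Let $Q$ be extremal, and write its adjoint as $\Delta^pR(D)$ by Lemma \ref{Ldiv}. Take $v$ as above with $\ell=0$ and $H=1$. Since $\Delta^pv\perp S(Q)$, extremality gives $\|\Delta^pv\|^2\ge\lambda\|v\|^2$. So $q_\lambda(v_\theta)=0$ for almost every $\theta$. By the case of equality in Theorem \ref{Tzeros}, $R(t\theta)=c(\theta)\prod_j(t^2-s_j^2)$. Setting $t=0$ shows that $c(\theta)$ is constant.
\end{proof}

We can now measure what is lost by using polyharmonic functions.

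\begin{corollary}\label{Cpoly}
For $M>p$ one has $\dist(\widetilde S_M,K_p^*)=\lambda_{2k,1}^{-1/2}>d_{M,0}$. As $M\to\infty$,
\[
d_{M,0}=(\pi M+O(1))^{-2p},\qquad\frac{\dist(\widetilde S_M,K_p^*)}{d_{M,0}}\longrightarrow\Big(\frac\pi2\Big)^{2p}.
\]
\end{corollary}

\begin{proof}
The closure of $\widetilde S_M$ contains $X_{p,2k}$, so the distance is at most $\lambda_{2k,1}^{-1/2}$. Conversely, let $\hat v(\xi)=\Phi(|\xi|)$, where $\Phi$ is a first eigenfunction in $\cH_{2k}^+$. By (\ref{lift}), $v\in\Delta^kH_0^{2M}(B)$. Hence $\Delta^pv\perp\widetilde S_M$, and equality follows. (This identity is a dual form of \cite{Car}, Corollary 8.) The strict inequality is item 2 of Theorem \ref{Texact}. The asymptotics follow from (\ref{bracket}), since $z_{0,i}=\pi i+O(1)$, and $z_{\ell,i}\sim\ell$ for fixed $i$.
\end{proof}

\section{Sharp asymptotics in both parameters}

Put
\[
\gamma(x,y):=\frac1\pi\int_y^x\sqrt{1-y^2/t^2}\,dt=\frac1\pi\Big(\sqrt{x^2-y^2}-y\arccos\frac yx\Big)
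\]
for $0\le y<x$, and $\gamma(x,y):=0$ for $y\ge x$. For $a\ge0$ let
\[
\cN(a,x):=\frac2{(n-2)!}\int_0^x\big(\gamma(x,y)-a\big)_+\,y^{n-2}\,dy .
\]
This function is continuous, vanishes for $x\le\pi a$, and increases strictly to infinity for $x\ge\pi a$. For $c\ge0$ let $\sigma(a,c)$ be the unique $x\ge\pi a$ with $\cN(a,x)=c$. Then $\sigma$ is continuous, and
\[
\sigma(Ta,T^nc)=T\sigma(a,c),\qquad\sigma(a,0)=\pi a,\qquad\sigma(0,c)=2\pi\big(c/|B|^2\big)^{1/n}.
\]

\begin{theorem}\label{Tasym}
Fix $n\ge2$ and $p\ge1$. If $M\ge p$, $N\ge0$ and $M+N\to\infty$, then
\[
d_{M,N}=(1+o(1))\,\sigma(M,N)^{-2p}.
\]
In particular, $d_{M,N}\sim(\pi M)^{-2p}$ if $N=o(M^n)$, and $d_{M,N}\sim d_{p,N}$ if $M^n=o(N)$.
\end{theorem}

Thus, to first order, the best operator of order $2M$ removes the $M-p$ longest finite axes of $K_p^*$ for each spherical harmonic.

\medskip
\begin{proof}
Let $i_\ell(\rho)$ be the number of $j$ with $z_{\ell,j}\le\rho$. By interlacing, it decreases in $\ell$ by steps of at most $1$, and it vanishes for $\ell\ge\rho$. We use the classical relation
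\begin{equation}\label{count}
i_\ell(xT)/T\longrightarrow\gamma(x,y)\qquad\text{as }T\to\infty,\ \ell/T\to y .
\end{equation}
It follows from Sturm's comparison theorem, applied to equation (\ref{ode}) below on intervals of length $\varepsilon T$.

Put $T=M+N^{1/n}$. It suffices to consider sequences along which $M/T\to a$ and $N/T^n\to c$. Then $\sigma(M,N)/T\to\sigma_0:=\sigma(a,c)>0$. We apply Lemma \ref{Lcount} below with $\rho=xT$, $b=\lceil\sqrt T\,\rceil$, fixed $x$ and $\kappa<1$, and $L=O(T)$. The number $\delta$ in that lemma then tends to $0$.

1. Let $x>\kappa x>\sigma_0$. Since $\gamma(\kappa x,0)=\kappa x/\pi>a$, there is $y_0\in(0,\kappa x]$ with $\gamma(\kappa x,y_0)=a$. Take $L=\lceil y_0T\rceil$. By (\ref{count}) and dominated convergence, the sum in item 1 of Lemma \ref{Lcount}, divided by $T^n$, tends to $\cN(a,\kappa x)>c$. Hence $\liminf T^{2p}d_{M,N}\ge x^{-2p}$. Now let $x\downarrow\sigma_0$.

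2. If $c=0$, the matching upper bound follows from $d_{M,N}\le d_{M,0}$ and Corollary \ref{Cpoly}. If $c>0$, let $\pi a<x<x/\kappa<\sigma_0$, and let $L$ be the least index with $i_L(xT)\le k$. For large $T$ we have $i_0(xT)>k$, so $1\le L\le xT+1$ and $i_L(xT)=k$. The sum in item 2 of Lemma \ref{Lcount} is at most
\[
\sum_{\ell\ge0}h_\ell\big(i_\ell(xT/\kappa)-k\big)_++O(bT^{n-1})=T^n\big(\cN(a,x/\kappa)+o(1)\big),
\]
which is eventually less than $N$. Hence $\limsup T^{2p}d_{M,N}\le x^{-2p}$. Now let $x\uparrow\sigma_0$.
\end{proof}

It remains to prove the two estimates used above. They require interpolation at $Z_L$ of functions which need not belong to $\cG_L$. For $s\in Z_L$ let $e_s=c_sA_L/(t-s)\in\cG_L$, with $c_s$ chosen so that $e_s(s)=1$. By (\ref{quad}) these functions are orthogonal and $\|e_s\|_*^2=w_{L,s}$.

\begin{lemma}\label{Linterp}
For $L\ge1$ the operator $If:=\sum_{s\in Z_L}f(s)e_s$ maps $\cG_0$ into $\cG_L$ with norm at most $C_nL$, where $C_n$ depends only on $n$.
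\end{lemma}

\begin{proof}
Let $\beta=\nu+L\ge1$. The function $y=\sqrt t\,J_\beta(t)$ solves
\begin{equation}\label{ode}
y''+\vartheta y=0,\qquad\vartheta(t)=1-(\beta^2-1/4)/t^2 .
\end{equation}
For $t\ge\beta$ we have $1/(4\beta^2)\le\vartheta<1$. By Sturm's theorem, consecutive positive zeros are at least $\pi$ apart. The function $y^2+(y')^2/\vartheta$ has derivative $-\vartheta'(y')^2/\vartheta^2\le0$ and tends to $2/\pi$. So at a positive zero $s$ we have $sJ_\beta'(s)^2=y'(s)^2\ge1/(2\pi\beta^2)$. This means that $w_{L,s}\le4\pi\beta^2|s|^{n-1}$.

There is a fixed Schwartz function $\chi$ with $f=f*\chi$ for all $f\in\cG_0$. Therefore $|f(s)|^2\le C\int|f(t)|^2|\chi(s-t)|\,dt$. Summing over the separated set $Z_L$ and using (\ref{PW}), we obtain
\[
\sum_{s\in Z_L}|s|^{n-1}|f(s)|^2\le C'\int_\R|f|^2(1+|t|)^{n-1}dt\le C''\|f\|_*^2,
\]
with constants depending only on $n$.
\end{proof}

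\begin{lemma}\label{Lcount}
Let $L\ge1$ and $b\ge p$ be integers, $\rho>0$ and $0<\kappa<1$. Assume that $\delta:=C_nL\kappa^{2b}<1$.

1. If $N<\sum_{\ell<L}h_\ell\big(i_\ell(\kappa\rho)-k-b-2p\big)$, then $d_{M,N}\ge\frac{1-\delta}{1+\delta}\,\rho^{-2p}$.

2. If $i_L(\rho)=k$ and $N\ge\sum_{\ell<L}h_\ell\big(i_\ell(\rho/\kappa)-k+b\big)$, then $d_{M,N}\le\frac{1+\delta}{1-\delta}\,\rho^{-2p}$.
\end{lemma}

\begin{proof}
Call $s\in Z_L$ an inner node if $|s|\le\rho$, and an outer node otherwise. Split $I=I_{\rm in}+I_{\rm out}$ accordingly. Since $e_{-s}(t)=e_s(-t)$, both parts preserve parity. So they map $\cG_\ell^+$ into itself for $\ell\le L$. Steps (1)--(3) prove item 1, and step (4) proves item 2.

\textbf{(1)} Put
\[
m=i_L(\rho),\qquad W=\frac{A_L}{t^L\prod_{j\le m}(t^2-z_{L,j}^2)},\qquad r=L+2m-1-2p .
\]
The functions $PW$ with $\deg P\le L+2m-1$ lie in $\cG_0$ and vanish at the outer nodes. Conversely, let $f\in\cG_0$ vanish at the outer nodes. Choose such a $P$ so that $f-PW$ vanishes at the $2m$ inner nodes and to order $L$ at $0$. Then $f=PW$ by (\ref{quad}). Applying this also to $t^{2p}f$, we find that
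\[
\cV_\ell:=\{f\in\cH_\ell^+:f=0\text{ at the outer nodes}\}=\operatorname{span}\{t^{\ell+2j}W:\ell+2j\le r\}.
\]
Let $\mu_\ell=\dim\cV_\ell$. Expand polynomials in spherical harmonics. This shows that $\cV:=\{P(\xi)W(|\xi|):P\in\cP_r\}$ is the direct sum over $Y$ of the spaces $\cV_{\deg Y}\,Y$, and that
\begin{equation}\label{dims}
\dim\cV=\sum_\ell h_\ell\mu_\ell,\qquad N_{r-2k}=\sum_\ell h_\ell(\mu_\ell-k)_+ .
\end{equation}

\textbf{(2)} We construct subspaces $U_\ell\subset\cV_\ell$ on which
\begin{equation}\label{good}
\|t^{2p}f\|_*\le\Lambda\|f\|_*,\qquad\Lambda:=\frac{1+\delta}{1-\delta}\,\rho^{2p}.
\end{equation}
For $\ell\ge L$ we may take $U_\ell=\cV_\ell$, by (\ref{quad}) with the nodes $Z_L$.

Let $\ell<L$ and $g\in E_\ell(i_\ell(\kappa\rho),b)$. For $0\le j\le2p$, Lemma \ref{Linterp} and (\ref{bern}) give
\begin{equation}\label{small}
\|I_{\rm out}(t^jg)\|_*\le\rho^{j-2b}\|I(t^{2b}g)\|_*\le\delta\rho^j\|g\|_* .
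\end{equation}
Since $te_s=se_s+c_sA_L$, for $0\le j<2p$ the difference $tI_{\rm out}(t^jg)-I_{\rm out}(t^{j+1}g)$ is a constant multiple of $A_L$. We impose on $g$ the $2p$ linear conditions that these constants vanish. Then $t^{2p}I_{\rm out}g=I_{\rm out}(t^{2p}g)$, and so $f=g-I_{\rm out}g$ belongs to $\cV_\ell$. By (\ref{bern}) and (\ref{small}),
\[
\|f\|_*\ge(1-\delta)\|g\|_*,\qquad\|t^{2p}f\|_*\le(1+\delta)\rho^{2p}\|g\|_* .
\]
These $f$ form a space $U_\ell$ which satisfies (\ref{good}) and has dimension at least $i_\ell(\kappa\rho)-b-2p$.

\textbf{(3)} Let $U\subset\cV$ be the sum of the spaces $U_{\deg Y}\,Y$. By (\ref{polar}), $\|\Delta^pv\|\le\Lambda\|v\|$ whenever $\hat v\in U$. Given $0\ne R\in\cP_{2k}$, put
\[
\cV^R:=\{R(\xi)P(\xi)W(|\xi|):P\in\cP_{r-2k}\}\subset\cV .
\]
Since $r-2k+2M=L+2m-1$, (\ref{lift}) shows that $\cV^R$ consists of Fourier transforms of elements of $R(D)H_0^{2M}(B)$. By (\ref{dims}),
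\[
\dim(U\cap\cV^R)\ge\sum_\ell h_\ell\big(\dim U_\ell+(\mu_\ell-k)_+-\mu_\ell\big)\ge\sum_{\ell<L}h_\ell(\dim U_\ell-k)>N .
\]
Item 3 of Lemma \ref{Ldual} now gives $d_{M,N}\ge1/\Lambda$.

\textbf{(4)} Take $Q=\Delta^p\prod_{j\le k}(\Delta+z_{L,j}^2)$. If $\Delta^pv\perp S(Q)$, then every $v_Y$ vanishes at the inner nodes. By the Riesz theorem, any $N$ continuous linear conditions on $v\in H_0^{2p}(B)$ can be written as $\Delta^pv\perp F_N$. In view of Lemma \ref{Ldual} and (\ref{polar}), it is therefore enough to prove
\begin{equation}\label{high}
\|t^{2p}f\|_*\ge\frac{1-\delta}{1+\delta}\,\rho^{2p}\|f\|_*
\end{equation}
for $f\in\cH_\ell^+$ with $I_{\rm in}f=0$. Here we may impose $i_\ell(\rho/\kappa)-k+b$ further continuous conditions if $\ell<L$, and none if $\ell\ge L$. In the latter case (\ref{high}) follows from (\ref{quad}) with the nodes $Z_L$.

Let $\ell<L$. Let $E$ be the space of $g\in\cG_{\ell+2b}^+$ which vanish at all $z_{\ell,j}\le\rho/\kappa$. It is closed and has codimension at most $i_\ell(\rho/\kappa)+b$ in $\cG_\ell^+$. For $g\in E$, formula (\ref{quad}) with the nodes $Z_\ell$ gives $\|t^{-2b}g\|_*\le(\kappa/\rho)^{2b}\|g\|_*$. Hence
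\[
\|I_{\rm in}g\|_*\le\rho^{2b}\|I(t^{-2b}g)\|_*\le\delta\|g\|_* .
\]
On $\cG_\ell^+$ the operator $I_{\rm in}$ is a projection of rank $k$. As $\delta<1$, its range meets $E$ only in $0$. So $E+I_{\rm in}\cG_\ell^+$ is closed and has codimension at most $i_\ell(\rho/\kappa)+b-k$. We require $f$ to lie in this space. Then $I_{\rm in}f=0$ forces $f=g-I_{\rm in}g$ with $g\in E$. Thus $\|f\|_*\le(1+\delta)\|g\|_*$, while by (\ref{quad})
\[
\rho^{-2p}\|t^{2p}f\|_*\ge\Big(\sum_{s\in Z_\ell,\ |s|>\rho}w_{\ell,s}|f(s)|^2\Big)^{1/2}\ge\|g\|_*-\|I_{\rm in}g\|_*\ge(1-\delta)\|g\|_* .
\]
This proves (\ref{high}).
\end{proof}

\section{Appendix on the zeros of the eigenfunctions}

\subsection{Proof of Theorem \ref{Tzeros}}

We show that the zeros of $\Phi$ diagonalize $q_\lambda$. Steps (2) and (3) follow the pattern of de Branges' theorem on orthogonal sets (\cite{dB}, Theorem 22), which we prove directly in the case needed.

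\medskip
\begin{proof}
\textbf{(1)} Write $\lambda=\rho^{4p}$ with $\rho>0$, and introduce the positive measure
\[
d\tau=\frac{t^{4p}-\rho^{4p}}{t^2-\rho^2}\,|t|^{n-1+2L}\,dt .
\]
Its density is comparable to $(1+|t|)^{4p-2}|t|^{n-1+2L}$. Let $\cB$ be the space of entire functions of type at most $1$ in $L_2(\tau)$. By (\ref{PW}) it is a Hilbert space whose bounded sets are normal families. Let $\cD=\{g\in\cB:tg\in\cB\}$. Then $\cH_L=t^L\cD$ and
\begin{equation}\label{qtau}
q_\lambda(t^Lg)=\int(t^2-\rho^2)|g|^2d\tau\qquad\text{for }g\in\cD .
\end{equation}
Put $\varphi=t^{-L}\Phi$ and $\Psi=(t^2-\rho^2)\varphi$. The function $\varphi$ is even if $\ell=0$ and odd if $\ell\ge1$. We have
\begin{equation}\label{orth}
\int g\Psi\,d\tau=0\qquad\text{for all }g\in\cD .
\end{equation}
Indeed, if $g$ has the parity of $\varphi$, then $t^Lg\in\cH_\ell^+$ and (\ref{orth}) is the eigenvalue equation. For the other parity the integrand is odd.

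All zeros of $\Psi$ are real and simple. Otherwise $\Psi=(t-z)(t-\bar z)g$ with a real $g\in\cD$, and (\ref{orth}) gives $\int|t-z|^2g^2d\tau=0$, which is impossible.

Moreover, $\Psi\notin\cB$. Otherwise the functions $\Psi((1-\varepsilon)t)\sin(\varepsilon t)/(\varepsilon t)$, $0<\varepsilon<1/2$, lie in $\cD$ and are bounded in $\cB$. As $\varepsilon\to0$ they converge to $\Psi$ pointwise, hence weakly. Then (\ref{orth}) gives $\Psi=0$.

\textbf{(2)} For each zero $s$ of $\Psi$ let $\Psi_s=\Psi/(\Psi'(s)(t-s))\in\cB$ and $w_s=\|\Psi_s\|_\tau^2>0$. If $g\in\cB$, then $g-g(s)\Psi_s\in(t-s)\cD$. By (\ref{orth}) this difference is orthogonal to $\Psi_s$. Thus
\begin{equation}\label{repr}
\langle g,\Psi_s\rangle_\tau=w_s\,g(s).
\end{equation}
In particular the $\Psi_s$ are mutually orthogonal.

\textbf{(3)} To see that they are complete, fix a real $z$ with $\Psi(z)\ne0$ and define
\[
(\mathcal Cg)(t)=\frac{g(t)-g(z)\Psi(t)/\Psi(z)}{t-z}.
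\]
For large real $|t|$ we have $|\mathcal Cg|\le c\,(|g|/|t|+|g(z)||\Psi_\rho|)$. If $g_j\to0$ weakly in $\cB$, then $g_j$ and $\mathcal Cg_j$ tend to $0$ locally uniformly, and this bound gives $\|\mathcal Cg_j\|_\tau\to0$. So $\mathcal C$ is a compact operator on $\cB$.

We have $\cB=(t-z)\cD+\mathbb C\Psi_\rho$, with $\mathcal C((t-z)g)=g$ and $\mathcal C\Psi_\rho=\Psi_\rho/(\rho-z)$. Clearly $\mathcal C$ is symmetric on each summand. For $g\in\cD$, (\ref{repr}) gives
\[
\langle\mathcal C((t-z)g),\Psi_\rho\rangle_\tau=w_\rho\,g(\rho)=\langle(t-z)g,\mathcal C\Psi_\rho\rangle_\tau .
\]
Hence $\mathcal C$ is self-adjoint. It is injective because $\Psi\notin\cB$. If $\mathcal Cg=\alpha g$ with $\alpha\ne0$ and $g\ne0$, then $(1-\alpha(t-z))g$ is a nonzero constant multiple of $\Psi$. So $g$ is a multiple of some $\Psi_s$. By the spectral theorem the $\Psi_s$ form an orthogonal basis of $\cB$.

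Parseval's identity for $g$ and $tg$ now turns (\ref{qtau}) into
\begin{equation}\label{diag}
q_\lambda(t^Lg)=\sum_{\varphi(s)=0}w_s\,(s^2-\rho^2)\,|g(s)|^2\qquad\text{for }g\in\cD .
\end{equation}
No coefficient here is zero, since $\pm\rho$ are simple zeros of $\Psi$.

\textbf{(4)} Let $s_1,\dots,s_m$ be the zeros of $\varphi$ in $(0,\rho)$. The negative coefficients in (\ref{diag}) belong to $\pm s_1,\dots,\pm s_m$ and, if $\ell\ge1$, to $0$. For $\ell=0$ the origin is not a zero, because $\varphi$ is even and its zeros are simple.

Let $f=t^Lg\in\cH_\ell$ vanish at all $\pm s_j$. If $\ell\ge1$, then also $g(0)=0$. So $q_\lambda(f)\ge0$. In the case of equality $g$ vanishes at all zeros of $\varphi$. It is then a combination of $\Psi_\rho$ and $\Psi_{-\rho}$, that is, $g=(\alpha_0+\alpha_1t)\varphi$. If in addition $f\in\cH_\ell^+$, parity shows that $f$ is a multiple of $\Phi$.

We claim that $m=k$. By (\ref{diag}), $q_\lambda$ is negative definite on the span of the $m$ functions $\Phi/(t^2-s_j^2)\in\cH_\ell^+$. Since $\lambda=\lambda_{\ell,k+1}$, this gives $m\le k$. On the other hand, $q_\lambda\le0$ on the span of the first $k+1$ eigenfunctions in $\cH_\ell^+$. The elements of this span which vanish at $s_1,\dots,s_m$ form a space of dimension at least $k+1-m$. By the preceding paragraph they are multiples of $\Phi$. Hence $m\ge k$. This proves the claim and item 1.

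\textbf{(5)} Let $P$ be as in item 2. Then $g=t^{-L}PW$ lies in $\cD$, since $|g|\le c|\varphi|$ for large $|t|$. It vanishes at all zeros of $\varphi$ outside $[-\rho,\rho]$. So $q_\lambda(PW)\le0$ by (\ref{diag}). In the case of equality the polynomial $t^{-L}P$, of degree at most $\ell-L+2k$, vanishes at the $\ell-L+2k$ zeros of $\varphi$ in $(-\rho,\rho)$, because $W$ does not vanish there. Then $PW$ is a constant multiple of $\Phi$.
\end{proof}

\end{document}
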